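\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\aest}{{\bf A}}
\newcommand{\best}{{\bf B}}
\newcommand{\fest}{{\bf F}}
\newcommand{\gest}{{\bf G}}
\newcommand{\hest}{{\bf H}}
\newcommand{\nexptime}{\textsc{NExpTime}\xspace}
\newcommand{\twonexp}{\textsc{2NExpTime}\xspace}
\newcommand{\twoexp}{\textsc{2ExpTime}\xspace}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Clo}{Clo}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\PCSP}{PCSP}
\DeclareMathOperator{\Red}{Red}
\DeclareMathOperator{\pt}{pt}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\dec}{dec}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{The complexity of pp-interpretability and of\\ gadget reducibility between promise CSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
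\maketitle

The \emph{pp-interpretability problem} asks, of two finite relational structures $\aest$ and $\best$, whether there is a surjection from a subset of some power $A^d$ onto $B$ such that its domain, its kernel and the preimages of the relations of $\best$ are all definable in $\aest$ by conjunctive queries with equality. The \emph{gadget reducibility problem} is its counterpart for promise constraint satisfaction. A \emph{template} is a pair of finite structures $(\best,\best')$ with a homomorphism $\best\to\best'$, and $\PCSP(\best,\best')$ is the task of telling the structures that map to $\best$ from those that do not map to $\best'$. Given two templates, one asks whether $\PCSP(\best,\best')$ reduces to $\PCSP(\aest,\aest')$ by replacing variables and constraints with fixed gadgets; equivalently, whether $(\aest,\aest')$ pp-constructs $(\best,\best')$. As usual, $\CSP(\aest)$ is $\PCSP(\aest,\aest)$.

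The algebraic theory of constraint satisfaction compares templates by means of these two notions~\cite{BOP,BBKO}. Both are built on CQ-definability, which Willard~\cite{Willard} proved co\nexptime-complete, and which ten Cate and Dalmau~\cite{tCD} showed to remain so over a single binary relation. As far as we know, the complexity of the two problems themselves has not been determined. We show that it is a full exponential higher.

\begin{theorem}\label{thm:main}
The pp-interpretability problem and the gadget reducibility problem for promise templates are \twonexp-complete. Hardness persists for
\begin{enumerate}
\item pp-interpretability in one fixed structure with five elements;
\item gadget reducibility of a given promise CSP to graph 2-colouring.
\end{enumerate}
\end{theorem}

The instances that we construct always admit an interpretation, respectively a reduction, in the opposite direction. So mutual pp-interpretability and gadget equivalence of promise CSPs are \twonexp-complete as well.

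In Section~\ref{sec:app} we apply the method to reducibility to an arbitrary fixed $\CSP(\aest)$. Outside two degenerate cases, this problem is always \nexptime-hard. For non-trivial CSPs of bounded width we determine it exactly: it is \nexptime-complete for those equivalent to Horn-SAT, and \twonexp-complete for all the others. The promise matters here. If $\aest$ is fixed and the input is an ordinary CSP, reducibility can be decided in \twoexp. We do not settle the exact complexity of that variant.

The closest earlier results are the following. Chen and Larose~\cite{CL} showed that the existence of a Siggers polymorphism is NP-complete to decide, so that reducibility of 3-colouring to a given CSP is coNP-complete. Kozik~\cite{Kozik} proved \twoexp-completeness of membership in a finitely generated variety; there the operations of both algebras are listed, and their correspondence is prescribed. Larrauri~\cite{Larrauri} encoded tilings in the infinite minions of linear and affine relaxations, and proved that solvability of a promise CSP by these relaxations is undecidable.

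Like~\cite{Willard,tCD,Larrauri}, we reduce from tiling. In~\cite{tCD} a grid position is a tuple with polynomially many coordinates. Here it is a \emph{function} of polynomially many variables, that is, a tuple with exponentially many. A polynomial-size instance cannot name all these coordinates. It can, however, name a permutation of the variables of exponential order, which moves them one by one past a finite automaton. Section~\ref{sec:tiling} sets this up, and the two parts of Theorem~\ref{thm:main} are derived from it in Sections~\ref{sec:int} and~\ref{sec:gadget}.

\paragraph{Conventions.}
Relations are given as lists of tuples, and hardness refers to polynomial-time many-one reductions. For a finite non-empty set $I$ of variables, $\Pol_I(\aest,\aest')$ is the set of homomorphisms $\aest^I\to\aest'$, called \emph{polymorphisms}. We drop $I$ to denote all of them, and drop $\aest'$ when it equals $\aest$. The \emph{minor} of $f:A^I\to A'$ along $\pi:I\to J$ is the function $f^\pi(a)=f(a\circ\pi)$ on $A^J$. A \emph{minion homomorphism} is a map that preserves sets of variables and minors. A \emph{clone homomorphism} also preserves projections and composition.

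The \emph{free structure} $\fest(\best)$ over $(\aest,\aest')$ has domain $\Pol_B(\aest,\aest')$. For a relation $R$ of $\best$ with coordinate maps $\rho_1,\dots,\rho_k:R\to B$, the corresponding relation of $\fest(\best)$ consists of the tuples $(f^{\rho_1},\dots,f^{\rho_k})$ with $f\in\Pol_R(\aest,\aest')$. It can be computed in doubly exponential time. We use two known characterisations.
\begin{itemize}
\item $\best$ is pp-interpretable in $\aest$ if and only if there is a clone homomorphism $\Pol(\aest)\to\Pol(\best)$ \cite[Theorem~1.1]{BOP}.
\item $\PCSP(\best,\best')$ has a gadget reduction to $\PCSP(\aest,\aest')$ if and only if there is a minion homomorphism $\Pol(\aest,\aest')\to\Pol(\best,\best')$, if and only if $\fest(\best)\to\best'$ \cite[Section~4]{BBKO}, \cite[Section~4]{KOWZ}.
\end{itemize}

\section{Tilings and minors}\label{sec:tiling}

A \emph{tiling instance} consists of a set $T$ of tiles, horizontal and vertical compatibility relations $H,V\subseteq T^2$, a tile $t_0$, and pairwise coprime integers $n_1,\dots,n_s\geq2$ written in unary. Put $L=n_1\cdots n_s$. All tilings must have $t_0$ at the origin. The instance is \emph{positive} if the quadrant $\mathbb N^2$ can be tiled, and \emph{negative} if the square of side $2^{L-1}$ cannot.

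Telling positive from negative instances is \twonexp-hard, and it is \nexptime-hard when $s=1$. To see this, take a nondeterministic machine that halts within $N$ steps on a given input. Apply the usual encoding of runs by tilings~\cite{vEB}, with $t_0$ forcing the initial configuration into the first row. Let accepting configurations repeat forever, and give rejecting ones no continuation. An accepted input then yields a tiling of the quadrant. For a rejected input the square of side $4N$ has no tiling, since the influence of its right border travels at most one column per row. If $N=2^{2^m}$, we take the first $m+2$ primes as moduli. If $N=2^m$, we take the single modulus $m+3$. (Counting with coprime cycles is an old device; see~\cite{SM}.)

\paragraph{Words.}
Let $\Delta=\{0,1\}^2$. A \emph{word} is a map $u:\mathbb Z_L\to\Delta\cup\{\#\}$, and its shift is given by $(\sigma u)_j=u_{j+1}$. If $u$ contains $\#$, let $\ell(u)$ be the least $j\geq0$ with $u_j=\#$, and let
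\[\pt(u)=\sum_{0\leq j<\ell(u)}2^ju_j\in\mathbb N^2 .\]
Write $\langle\cdot\rangle$ for truncation of each coordinate to the interval $[-2,2]$. If $u$ and $v$ both contain $\#$ and $\ell(u)=\ell(v)$, their \emph{state} is
\[\st(u,v)=\bigl(\langle\pt(u)\rangle,\ \langle\pt(v)-\pt(u)\rangle\bigr).\]
Otherwise it is a special symbol $\dagger$. Let $Q=\{\dagger\}\cup(\{-2,\dots,2\}^2)^2$, and let $q_0\in Q$ be the all-zero state. Define $\delta(\#,\#,q)=q_0$ for all $q$, and
\[\delta\bigl(x,y,(c,d)\bigr)=\bigl(\langle2c+x\rangle,\langle2d+y-x\rangle\bigr)\qquad\text{for }x,y\in\Delta .\]
In all other cases $\delta$ returns $\dagger$. Since $\langle2n+e\rangle=\langle2\langle n\rangle+e\rangle$ for integers $n,e$ with $|e|\leq1$, all words satisfy
\begin{equation}\label{eq:rec}
\st(u,v)=\delta\bigl(u_0,v_0,\st(\sigma u,\sigma v)\bigr).
\end{equation}
Every pair of tiles \emph{fits} $\dagger$. A pair $(t,t')$ fits $(c,d)$ if the following four implications hold:
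\begin{align*}
c=(0,0)&\Rightarrow t=t_0, & d=(1,0)&\Rightarrow(t,t')\in H,\\
d=(0,0)&\Rightarrow t=t', & d=(0,1)&\Rightarrow(t,t')\in V.
\end{align*}
The set of \emph{colours} is $C=Q\times T$, and $c_0=(q_0,t_0)$.

\paragraph{Storing words in functions.}
Fix finite sets $D$ and $Y$, each with at least two elements. We use five \emph{tracks}, indexed by $\Delta\cup\{*\}$. For $y\in Y^{\Delta\cup\{*\}}$ and $x\in\Delta$, put $\dec(y)=x$ if $y$ takes one value on the tracks $x$ and $*$, and a single different value on the other three. If there is no such $x$, put $\dec(y)=\#$.

A \emph{cell} is a pair $(j,c)$, with $j\in\mathbb Z_L$ and $c$ a track. A \emph{basic set} is a set of cells of the form $\{j: j\equiv r \pmod{n_i}\}\times\{c\}$, represented by the triple $(i,r,c)$. By the Chinese remainder theorem, the basic sets containing a cell $\kappa$ intersect in $\{\kappa\}$. Let $X$ be the set of triples $(S,a,b)$ with $S$ basic and $a,b\in D$. It has polynomial size. Each cell $\kappa$ gives an assignment $p_\kappa\in D^X$:
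\[p_\kappa(S,a,b)=\begin{cases}a&\text{if }\kappa\notin S,\\ b&\text{if }\kappa\in S.\end{cases}\]
These assignments are pairwise distinct and non-constant. Let $\sigma$ also denote the permutation $(S,a,b)\mapsto(S-1,a,b)$ of $X$, where $S-1=\{(j-1,c):(j,c)\in S\}$. Then $p_{j,c}\circ\sigma=p_{j+1,c}$.

A function $g:D^X\to Y$ \emph{stores} the word whose $j$th letter is $\dec\bigl((g(p_{j,c}))_c\bigr)$. It \emph{displays} a set $P$ of cells if, for some $y\neq y'$, we have $g(p_\kappa)=y$ for $\kappa\in P$ and $g(p_\kappa)=y'$ for $\kappa\notin P$. To store a word $u$, it suffices to display $\{(j,c):u_j\in\Delta,\ c\in\{u_j,*\}\}$.

For pairs of words we use the variables $Z=X\times X$. We identify $X$ with the diagonal, so that the two projections $\pi_1,\pi_2$ map $Z$ into itself, and we let $\sigma$ act on both components. For $f:D^Z\to Y$ and $e\in\{1,2\}$, let $w_e(f)$ be the word stored by $f^{\pi_e}$, viewed as a function of $X$. Then
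\begin{equation}\label{eq:minors}
w_e(f^\sigma)=\sigma w_e(f),\qquad w_1(f^{\pi_e})=w_2(f^{\pi_e})=w_e(f).
\end{equation}
If $f$ depends on at most one variable, both words consist of $\#$ only. Indeed, a basic set lies in one track, so at each position four of the five values agree.

Let $o_1,\dots,o_{10}\in D^Z$ list the five assignments $p_{0,c}\circ\pi_1$ and then the five assignments $p_{0,c}\circ\pi_2$. Define $R\subseteq C^4\times Y^5\times Y^5$ to consist of the tuples
\[\bigl((q,t),(q',t'),(q_1,t_1),(q_2,t_2),y,y'\bigr)\]
in which $q=\delta(\dec(y),\dec(y'),q')$ and $(t_1,t_2)$ fits $q$. For every tiling instance,
\begin{equation}\label{eq:blank}
(c_0,c_0,c_0,c_0,y,y')\in R\quad\text{whenever }\dec(y)=\dec(y')=\# .
\end{equation}

\begin{lemma}\label{lem:core}
\begin{enumerate}
\item[(a)] If the instance is positive, there is a map $\chi$ from the functions $D^Z\to Y$ to $C$ such that, for all $f$,
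\[\bigl(\chi(f),\chi(f^\sigma),\chi(f^{\pi_1}),\chi(f^{\pi_2}),f(o_1),\dots,f(o_{10})\bigr)\in R,\]
and $\chi(f)=c_0$ whenever $f$ depends on at most one variable.
\item[(b)] Let $\mathcal F$ be a set of functions of the variables $Z$ that is closed under minors along $\sigma,\pi_1,\pi_2$. Let $f\mapsto\bar f$ map $\mathcal F$ to functions $D^Z\to Y$ and commute with these minors. Let $h:\mathcal F\to C$ satisfy, for all $f\in\mathcal F$,
\begin{equation}\label{eq:star}
\bigl(h(f),h(f^\sigma),h(f^{\pi_1}),h(f^{\pi_2}),\bar f(o_1),\dots,\bar f(o_{10})\bigr)\in R .
\end{equation}
Suppose there are $f_{u,v}\in\mathcal F$, one for each pair of words, such that $w_1(\bar f_{u,v})=u$ and $w_2(\bar f_{u,v})=v$, the minor $f_{u,v}^{\pi_1}$ is determined by $u$, and $f_{u,v}^{\pi_2}$ is determined by $v$. Then the instance is not negative.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a tiling of the quadrant. Let $\tau(u)$ be the tile at $\pt(u)$ if $u$ contains $\#$, and $t_0$ otherwise. Set $\chi(f)=\bigl(\st(w_1(f),w_2(f)),\tau(w_1(f))\bigr)$. The pair $(\tau(u),\tau(v))$ always fits $\st(u,v)$, so the statement follows from \eqref{eq:rec} and \eqref{eq:minors}.

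(b) The map $\pt$ is a bijection from the words with $\ell=L-1$ to the square of side $2^{L-1}$. Let $u,v$ be such words. Apply \eqref{eq:star} to the minors of $f_{u,v}$ along $\sigma^k$, for $k=L-1,\dots,0$. At $k=L-1$ both letters read are $\#$, so the state component of the colour is $q_0$. By \eqref{eq:rec} and downward induction, it equals $\st(\sigma^ku,\sigma^kv)$ for each $k$. Let $\tau_1(u)$ and $\tau_2(v)$ be the tile components of $h(f_{u,v}^{\pi_1})$ and $h(f_{u,v}^{\pi_2})$. The case $k=0$ shows that $(\tau_1(u),\tau_2(v))$ fits $\st(u,v)$. Taking $u=v$ gives $\tau_1=\tau_2$. The other three implications say that this common map tiles the square.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}.1}\label{sec:int}

We begin with the upper bound for arbitrary $\aest$ and $\best$. The polymorphisms of $\aest$ act on $\Pol_B(\aest)$ by composition, and the resulting algebra is generated by the projections $x_b$, $b\in B$. Hence each of its unary polynomials has the form $g\mapsto f(g,(x_b)_{b\in B})$, with $f$ a polymorphism of arity $|B|+1$.

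Guess a homomorphism $h:\fest(\best)\to\best$ with $h(x_b)=b$, and check that these polynomials preserve its kernel. This takes doubly exponential time. If the check succeeds, the kernel is a congruence, so $\Pol(\aest)$ acts on the quotient $B$. The action preserves the relations of $\best$ because $h$ is a homomorphism, and so it is a clone homomorphism to $\Pol(\best)$. Conversely, if $\eta$ is such a clone homomorphism, then $h(f)=\eta(f)(\id_B)$ passes the check.

\paragraph{The fixed structure.}
Let $D=\{0,1\}$, $Y=\{0',1'\}$ and $A=D\cup Y\cup\{\bot\}$. As is customary, $\bot$ stands for an undefined value. Write $K$ for the set of quadruples over $A$ that contain $\bot$. The relations of $\aest$ are
\begin{align*}
R_1&=\{(t,x,y): t=\bot\text{ or }x=y\},\\
R_2&=\{(x,y,z): \bot\in\{x,y\},\text{ or }z=x,\text{ or }(x,y\in Y\text{ and }z=y)\},\\
R_3&=K\cup\{(t,t,x,y),\ (0',1',x,x): t,x,y\in A\},\\
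R_4&=K\cup Y^4\cup\{(t,t,x,y),\ (0,1,x,x): t,x,y\in D\}.
\end{align*}
We need three kinds of polymorphisms.
\begin{itemize}
\item All constants, since every relation contains the diagonal.
\item For each $f:D^I\to Y$, its extension $\hat f$ with value $\bot$ outside $D^I$. It preserves $R_1$ because it returns $\bot$ if any argument is $\bot$. It preserves $R_2$ because $x,y\in D$ forces $z=x$. It preserves $R_3$ because a tuple in $R_3\cap D^4$ has equal first entries, and $R_4$ because its values lie in $Y\cup\{\bot\}$.
\item For each $W\subseteq D\cup Y$, the test $s_W(y,x)$, equal to $y$ if $x\in W$ and to $\bot$ otherwise. It preserves $R_1$ for the same reason as $\hat f$. Applied to two tuples of another relation, it returns the first tuple or a tuple containing $\bot$, which settles $R_3$ and $R_4$. For $R_2$, note in addition that if the first two entries of a tuple lie in $W$, then so does the third.
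\end{itemize}

Now fix a tiling instance. We call a function $g:D^{Z\sqcup C}\to A$ \emph{partial} if it takes the value $\bot$. We call it \emph{plain} if it is a constant other than $\bot$ or the projection onto a variable in $Z$, and a \emph{table} if it is non-constant with values in $Y$. Let $\mathcal G$ be the set of functions of these three kinds. The variables in $C$ serve only to provide spare tables. The next lemma says that, unless the result is partial, a polymorphism can only copy a table or ignore its values. This will leave us free to identify tables as we please.

\begin{lemma}\label{lem:tables}
Let $f\in\Pol(\aest)$ depend on all of its $n$ arguments, let $g_1,\dots,g_n\in\mathcal G$, and suppose that $g=f(g_1,\dots,g_n)$ is not partial. Then no $g_i$ is partial, and $g\in\mathcal G$. Let $J=\{j:g_j\text{ is a table}\}$. Let $\Omega$ consist of the tuples obtained from some $(g_1(p),\dots,g_n(p))$ by replacing the coordinates in $J$ with arbitrary elements of $Y$. Then one of the following holds:
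\begin{enumerate}
\item[(i)] there is $j\in J$ such that $f(t)=t_j$ for all $t\in\Omega$;
\item[(ii)] on $\Omega$, the value of $f$ does not depend on the coordinates in $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $f(t)\neq\bot$ and $t_i=\bot$, preservation of $R_1$ implies that $f$ does not depend on its $i$th argument. Hence no $g_i$ is partial.

Next, $f$ avoids $\bot$ on $\Omega$. Suppose that $t\in\Omega$ has $f(t)\neq\bot$, and let $t''$ arise from $t$ by setting a coordinate $j\in J$ to $y\in Y$. As $g_j$ is non-constant, there is $p$ with $g_j(p)=y$. Put $t'=(g_1(p),\dots,g_n(p))$. Then $(t,t',t'')$ lies coordinatewise in $R_2$, so $f(t'')\in\{f(t),g(p)\}$, and neither value is $\bot$. Every tuple of $\Omega$ is reached by such steps.

Suppose that (ii) fails. Then $f(t)\neq f(t')$ for some $t,t'\in\Omega$ that differ in just one coordinate $j\in J$, with $t_j=0'$ and $t'_j=1'$. For all $x,y\in\Omega$ with $x_j=y_j$, the quadruple $(t,t',x,y)$ lies coordinatewise in $R_3$. Therefore $f(t)=0'$, $f(t')=1'$ and $f(x)=f(y)$. Choosing $y\in\{t,t'\}$ gives (i), and $g=g_j\in\mathcal G$.

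If (ii) holds, we can replace the tables by the constant $0'$ without changing $g$. So $g$ is the restriction to $D^Z$ of a polymorphism. By $R_4$, its values lie all in $Y$ or all in $D$. If they lie in $D$ and $g$ is not constant, the argument of the previous paragraph, with $R_4$ in place of $R_3$, shows that $g$ is a projection. Thus again $g\in\mathcal G$.
\end{proof}

\paragraph{The reduction.}
The structure $\best$ has domain $A\sqcup Z\sqcup C$. Its relations are $R_1,\dots,R_4$, the unary relation $A$, the ternary relations
\[N_z=\{(z,0,1),(c_0,0',1'),(c_0,1',0')\}\cup\{(a,a,a),(\bot,a,\bot),(\bot,\bot,a):a\in A\}\]
for $z\in Z$, and one relation $R^*$ of arity $14$. The latter contains
\begin{itemize}
\item all tuples containing $\bot$, and all tuples $(a,\dots,a)$ with $a\in A$;
\item the \emph{generators} $(z,\sigma z,\pi_1z,\pi_2z,o_1(z),\dots,o_{10}(z))$ for $z\in Z$;
\item the \emph{colour tuples}: those in $C\times(C\cup Y)^3\times Y^{10}$ that belong to $R$ once every element of $Y$ in the first four positions is replaced by $c_0$.
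\end{itemize}
This structure is computable in polynomial time. It pp-interprets $\aest$, through the unary relation $A$.

\paragraph{Positive instances.}
Take $\chi$ from Lemma~\ref{lem:core}(a), and define $\varphi:\mathcal G\to B$ as follows. Partial functions go to $\bot$, constants go to their values, and the projection onto $z$ goes to $z$. A table $g$ that depends only on variables in $Z$ goes to $\chi(g)$. There are at least $|C|$ other tables, and we map them onto $C$ in any way. So $\varphi$ is surjective.

In what follows, inessential arguments of polymorphisms may be discarded, and constant polymorphisms need no attention. By Lemma~\ref{lem:tables}, $\mathcal G$ is closed under $\Pol(\aest)$. The kernel of $\varphi$ is a congruence. Indeed, suppose that $\varphi(g_i)=\varphi(g_i')$ for all $i$, and that one of $f(g_1,\dots,g_n)$ and $f(g_1',\dots,g_n')$ is not partial. The two sequences have the same plain members, and hence the same $J$ and $\Omega$. In case (i) the two results are $g_j$ and $g_j'$, and in case (ii) they are equal. Thus $\Pol(\aest)$ acts on $B$, and it remains to show that the action preserves the relations.

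On $A$ it is the original action, which takes care of $A$ and $R_1,\dots,R_4$. The members of $\mathcal G$ that depend only on $z$ form a subalgebra. The relation $N_z$ is its image under the homomorphism $g\mapsto(\varphi(g),g(0),g(1))$, so it is preserved too.

For $R^*$, given a function $g$ of the variables $Z$, write $g^{(1)},\dots,g^{(14)}$ for $g,g^\sigma,g^{\pi_1},g^{\pi_2}$ followed by the constants $g(o_1),\dots,g(o_{10})$. If such a $g$ is plain or a table, then
\begin{equation}\label{eq:own}
\bigl(\varphi(g^{(1)}),\dots,\varphi(g^{(14)})\bigr)\in R^* .
\end{equation}
For plain $g$ this tuple is constant or a generator, and for a table it is a colour tuple by Lemma~\ref{lem:core}(a).

Now let $f$ depend on all its $n$ arguments, and let $b^1,\dots,b^n\in R^*$. Choose $g_{i,l}\in\mathcal G$ with $\varphi(g_{i,l})=b^i_l$, and put $e_l=f(g_{1,l},\dots,g_{n,l})$. We must show that $(\varphi(e_l))_l\in R^*$, which is clear if some $e_l$ is partial. Otherwise no $g_{i,l}$ is partial. Take $J$ and $\Omega$ for the sequence $g_{1,1},\dots,g_{n,1}$. For $i\in J$, the tuple $b^i$ is a colour tuple, so all $g_{i,l}$ have values in $Y$. For $i\notin J$ we have $g_{i,l}=g_{i,1}^{(l)}$. Consequently $(g_{1,l}(p),\dots,g_{n,l}(p))\in\Omega$ for all $l$ and $p$. In case (i) the resulting tuple is $b^j$. In case (ii), $e_1$ depends only on $Z$ and $e_l=e_1^{(l)}$, so \eqref{eq:own} applies. Hence $\best$ is pp-interpretable in $\aest$.

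\paragraph{Negative instances.}
Let $\eta:\Pol(\aest)\to\Pol(\best)$ be a clone homomorphism. We show that the instance is not negative.

First we arrange that $\eta(f)$ extends $f$. Since $\eta$ preserves identities, it sends each constant $a$ to a constant $\gamma(a)$, which lies in $A$ because $A$ is a relation of $\best$. Suppose that $\gamma(a)=\gamma(a')$ with $a\neq a'$ and, say, $a\neq\bot$. The identities $s_{\{a\}}(y,a)=y$ and $s_{\{a\}}(y,a')=\bot$ would give $y=\gamma(\bot)$ for all $y\in B$. So $\gamma$ is a permutation of $A$. Each equation $f(a_1,\dots,a_n)=a$ is an identity between $f$ and constants, and therefore the restriction of $\eta(f)$ to $A$ is the conjugate of $f$ by $\gamma$. This restriction is a polymorphism of $\aest$. Conjugation by $\gamma$ is thus an injective endomorphism of the clone $\Pol(\aest)$, and it is bijective since each arity is finite. After composing $\eta$ with its inverse, $\eta(f)$ extends $f$ for every $f$.

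Apply the image of the operation $s_D(1,x)$ to $(z,0,1)\in N_z$. The last two entries become $1$, so $\eta(s_D)(1,z)=1$ for every $z\in Z$. Every $f:D^n\to Y$ satisfies the identity
\[s_Y\bigl(1,\hat f(x_1,\dots,x_n)\bigr)=s_D(\cdots s_D(s_D(1,x_1),x_2)\cdots,x_n).\]
As $s_Y(1,\bot)=\bot$, it follows that $\eta(\hat f)$ never returns $\bot$ on arguments from $Z$.

Let $\mathcal F$ consist of the minors $\hat f^{\,\pi}$ with $f:D^Z\to Y$ and $\pi:Z\to Z$. For $g\in\mathcal F$, let $\bar g$ be its restriction to $D^Z$. Let $h(g)=\eta(g)(\id_Z)$ if this element lies in $C$, and $h(g)=c_0$ otherwise. Applying $\eta(g)$ to the generators gives a tuple of $R^*$ that avoids $\bot$ and ends in $\bar g(o_1),\dots,\bar g(o_{10})\in Y$. It is therefore a colour tuple or a constant tuple over $Y$. Either way \eqref{eq:star} holds, in the second case by \eqref{eq:blank}.

For each word $u$, choose $g_u:D^X\to Y$ that stores $u$ and takes the value $0'$ on the two constant assignments. Since $p\circ\pi_1=p'\circ\pi_2$ forces $p$ and $p'$ to be constant, there is $f_{u,v}:D^Z\to Y$ with $f_{u,v}(p\circ\pi_1)=g_u(p)$ and $f_{u,v}(p\circ\pi_2)=g_v(p)$ for all $p\in D^X$. The minors of $\hat f_{u,v}$ along $\pi_1$ and $\pi_2$ are $\hat g_u$ and $\hat g_v$. Lemma~\ref{lem:core}(b) now applies. \qed

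\section{Proof of Theorem~\ref{thm:main}.2}\label{sec:gadget}

For the upper bound, compute $\fest(\best)$ and guess a homomorphism to $\best'$.

We prove the lower bound in a form that will be reused in the next section. Call $\aest$ \emph{idempotent} if $|A|\geq2$ and its relations include $A$ and all singletons. A structure without a constant polymorphism may be replaced by an idempotent one, namely its core expanded by these unary relations, because there are minion homomorphisms in both directions \cite[Theorem~1.3]{BOP}.

Fix an idempotent $\aest$ and use Section~\ref{sec:tiling} with $D=Y=A$. Say that $\aest$ is \emph{expressive} for a tiling instance if the following holds: for every minion homomorphism $f\mapsto\bar f$ from $\Pol(\aest)$ to itself and every set $P$ of cells, there is $g\in\Pol_X(\aest)$ such that $\bar g$ displays $P$.

\begin{lemma}\label{lem:template}
From a tiling instance one can compute in polynomial time a template $(\best,\best')$ with the following properties. If the instance is positive, $\PCSP(\best,\best')$ has a gadget reduction to $\CSP(\aest)$. If the instance is negative and $\aest$ is expressive for it, there is no such reduction.
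\end{lemma}

\begin{proof}
The domain of $\best$ is $Z\sqcup A$, and that of $\best'$ is $C\sqcup A$. Both structures have the relations of $\aest$, and one more relation of arity $14$. In $\best'$ this relation is $R$, and in $\best$ it is
\[\{(z,\sigma z,\pi_1z,\pi_2z,o_1(z),\dots,o_{10}(z)):z\in Z\}.\]
By \eqref{eq:blank}, fixing $A$ and sending $Z$ to $c_0$ is a homomorphism, so this is a template. Restriction to $A$ is a minion homomorphism $\Pol(\best,\best')\to\Pol(\aest)$, which gives the opposite reduction mentioned after Theorem~\ref{thm:main}.

Adding dummy variables, we regard $\Pol_Z(\aest)$ and $\Pol_A(\aest)$ as subsets of $\fest(\best)$. They are disjoint, because no polymorphism is constant, and no other element occurs in a relation. Hence $\fest(\best)\to\best'$ if and only if there are a homomorphism $r:\fest(\aest)\to\aest$ and a map $h:\Pol_Z(\aest)\to C$ such that, for all $f\in\Pol_Z(\aest)$,
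\[\bigl(h(f),h(f^\sigma),h(f^{\pi_1}),h(f^{\pi_2}),r(f^{o_1}),\dots,r(f^{o_{10}})\bigr)\in R .\]
For a positive instance, take $r(g)=g(\id_A)$ and $h=\chi$ from Lemma~\ref{lem:core}(a).

Conversely, let $r$ and $h$ be given, and let $\aest$ be expressive. For $f\in\Pol_I(\aest)$ and $a\in A^I$, put $\bar f(a)=r(f^a)$. The map $f\mapsto\bar f$ commutes with minors, and $\bar f$ is a polymorphism because $r$ is a homomorphism. The condition above becomes \eqref{eq:star}. For each word $u$, expressiveness provides $g_u\in\Pol_X(\aest)$ such that $\bar g_u$ stores $u$. Define
\[f_{u,v}\bigl((z_{x,x'})_{x,x'\in X}\bigr)=g_u\Bigl(\bigl(g_v((z_{x,x'})_{x'\in X})\bigr)_{x\in X}\Bigr).\]
All polymorphisms of $\aest$ satisfy $f(z,\dots,z)=z$, so $f_{u,v}^{\pi_1}=g_u$ and $f_{u,v}^{\pi_2}=g_v$. By Lemma~\ref{lem:core}(b), the instance is not negative.
\end{proof}

Let $\aest$ now be the single undirected edge on $\{0,1\}$, expanded by the unary relations. We show that it is expressive for every instance. The majority operation $m$ is a polymorphism. Fix a basic set $S_0$, and let $x_0$ and $x_1$ be the variables $(S_0,0,0)$ and $(S_0,1,1)$. Write $g\wedge g'$ for $m(g,g',x_0)$ and $g\vee g'$ for $m(g,g',x_1)$. Given a set $P$ of cells, consider the term
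\[g=\bigvee_{\kappa\in P}\ \bigwedge_{S\ni\kappa}(S,0,1),\]
bracketed in any way, with $x_0$ as the empty join. By the majority identities, $g^{p_\kappa}$ is the projection onto the variable $1$ if $\kappa\in P$, and onto the variable $0$ otherwise. A minion homomorphism of $\Pol(\aest)$ to itself fixes the identity, which is the only unary polymorphism, and hence fixes all projections. Thus $\bar g$ displays $P$, and Lemma~\ref{lem:template} completes the proof. \qed

\section{Application: reducibility to a fixed CSP}\label{sec:app}

For a finite structure $\aest$, let $\Red(\aest)$ be the problem of deciding whether a given promise CSP has a gadget reduction to $\CSP(\aest)$. Two cases are degenerate. If 3-colouring has a gadget reduction to $\CSP(\aest)$, the answer is always yes. If $\aest$ has a constant polymorphism, the answer is yes exactly when the given template has one, which is checked in polynomial time.

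Let $\hest=(\{0,1\};\,x\wedge y\to z,\{0\},\{1\})$ be the template of Horn-SAT. Its polymorphisms are the conjunctions of non-empty sets of variables. We call $\aest$ \emph{Horn-equivalent} if there are gadget reductions in both directions between $\CSP(\aest)$ and $\CSP(\hest)$. Recall that $\aest$ has \emph{bounded width} if $\CSP(\aest)$ is solved by local consistency checking.

\begin{theorem}\label{thm:class}
Let $\aest$ be a finite structure without a constant polymorphism, such that 3-colouring has no gadget reduction to $\CSP(\aest)$.
\begin{enumerate}
\item $\Red(\aest)$ is \nexptime-hard.
\item If $\aest$ has bounded width, then $\Red(\aest)$ is \nexptime-complete when $\aest$ is Horn-equivalent, and \twonexp-complete otherwise.
\end{enumerate}
\end{theorem}

For instance, reducibility to 2-SAT is \twonexp-complete. Reducibility to linear equations over $\mathbb Z_p$ is \nexptime-complete: the polymorphisms are the affine combinations, so the free structure can be built in exponential time. By Post's classification of Boolean clones, linear equations over $\mathbb Z_2$ are, up to gadget equivalence, the only non-degenerate Boolean case of unbounded width. So $\Red(\aest)$ is determined for every two-element structure.

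The proof needs a fact about finite algebras. We write $\Clo(E)$ for the clone of term operations of an algebra $E$. A \emph{lattice pair} of $E$ is a pair of distinct elements on which two binary polynomials of $E$ act as minimum and maximum. Types are those of tame congruence theory~\cite{HM}.

\begin{lemma}\label{lem:horn}
Let $E$ be a finite idempotent algebra with at least two elements whose variety omits types 1 and 2. If $E$ has no lattice pair, then there are minion homomorphisms in both directions between $\Clo(E)$ and $\Pol(\hest)$.
\end{lemma}

\begin{proof}
We use the following from \cite[Theorem~2.8 and Chapter~4]{HM}. A trace of type 3 or 4 is a lattice pair. For a minimal non-zero congruence $\mu$ of type 5, there is a set $N=\{0,1\}$ of two $\mu$-related elements such that
\begin{enumerate}
\item[(T1)] every polynomial that maps $N^k$ into $N$ acts there as a constant or a conjunction of variables;
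\item[(T2)] any two distinct $\mu$-related elements are separated by a unary polynomial that maps their $\mu$-class into $N$.
\end{enumerate}
If type 3 or 4 occurred in the variety, a subalgebra of a finite power of $E$ would have a lattice pair. Projecting to a suitable coordinate would give one in $E$. So only type 5 occurs.

A smallest non-trivial quotient of a subalgebra of $E$ is simple and has no proper non-trivial subalgebra. An idempotent algebra of this kind and of type 5 is term equivalent to the two-element semilattice~\cite{Szendrei}. This gives a homomorphism $\Clo(E)\to\Pol(\hest)$.

For the converse, recall that a non-empty subalgebra $U$ is \emph{absorbing} if some term of arity at least two takes a value in $U$ whenever at most one of its arguments lies outside $U$. Absorption is transitive, and passes to images and preimages under surjective homomorphisms~\cite{BK}.

\medskip\noindent\textbf{Claim:} every finite algebra in the variety has exactly one absorbing singleton.
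\medskip

For existence, it suffices to find a proper absorbing subalgebra in each non-trivial simple algebra $G$; a minimal absorbing subalgebra is then a singleton. Take $N\subseteq G$ as above, and consider the subalgebra of $G^2$ formed by the pairs $(g(0),g(1))$ with $g$ a unary polynomial. It contains the diagonal. It is connected as a bipartite graph, because $G$ is simple. By (T1) it omits $(1,0)$. The Absorption Theorem~\cite{BK} states that, in a locally finite idempotent variety omitting type 1, a finite algebra with a proper, subdirect, connected subalgebra of its square has a proper absorbing subalgebra. This proves existence.

Suppose that $\{a\}$ and $\{b\}$ are distinct absorbing singletons. After factoring by a maximal congruence that separates them, the pair $(a,b)$ generates a minimal non-zero congruence $\mu$. Let $U$ be its class containing $a$ and $b$. Take $p$ from (T2), say with $p(a)=1$ and $p(b)=0$. Let $t$ be an $n$-ary term witnessing that $\{a\}$ is absorbing. Since $(0,1)$ generates $\mu$, the edges $\{g(0),g(1)\}$, with $g$ a unary polynomial, make $U$ a connected graph.

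Among the tuples $x\in U^n$ with $p(t(x))=0$, which include $(b,\dots,b)$, choose one that minimises the sum of the distances from $x_i$ to $a$. By absorption, two of its coordinates differ from $a$. Moving either or both of them one edge closer to $a$ changes $p(t(x))$ to $1$. Parametrising these two edges by $N$, we obtain a binary polynomial on $N$ that takes the value $1$ at exactly three points. This contradicts (T1) and proves the claim.

Let $s_n$ be the absorbing element of the free algebra on $n$ generators, that is, of the $n$-ary part of $\Clo(E)$. A surjection $\pi$ from $n$ variables onto $k$ variables induces a surjective homomorphism of free algebras. By uniqueness, $s_n^\pi=s_k$. Hence $\bigwedge_{i\in I}x_i\mapsto s_{|I|}((x_i)_{i\in I})$ is a minion homomorphism $\Pol(\hest)\to\Clo(E)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
We may assume that $\aest$ is idempotent. By Lemma~\ref{lem:template}, the lower bounds reduce to expressiveness. Fix a minion homomorphism $f\mapsto\bar f$ of $\Pol(\aest)$ to itself, a basic set $S_0$ and a set $P$ of cells.

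(1) We show that $\aest$ is expressive for all instances with $s=1$. In these, the basic sets are the singletons. By~\cite{BK}, for every prime $n>|A|$ there is an $n$-ary polymorphism $f$ that is invariant under cyclic shifts of its arguments. Then $\bar f$ is cyclic and idempotent too. Take distinct $a,b\in A$. The Boolean function on $\{a,b\}^n$ that tests whether $\bar f(x)=a$ is non-constant and cyclic, so it depends on all $n$ variables. By Simon's theorem~\cite{Simon}, such a function has an input $x$ at which $\Omega(\log n)$ different single-coordinate flips change its value.

For large $n$, we can therefore choose distinct coordinates $i_\kappa$, one for each cell, such that flipping any one of them changes $\bar f(x)$ to the same value $y\neq\bar f(x)$. Let $\pi$ send a coordinate $i=i_\kappa$ with $\kappa\in P$ to the variable $(\{\kappa\},x_i,x_i')$, where $x_i'$ is the flipped value. Let it send every other coordinate $i$ to $(S_0,x_i,x_i)$. For $g=f^\pi$, the value $\bar g(p_\kappa)$ is $y$ if $\kappa\in P$ and $\bar f(x)$ otherwise, as required.

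(2) The free structure over $\hest$ can be built in exponential time, so the Horn-equivalent case is in \nexptime. Suppose that $\aest$ is not Horn-equivalent. We show that it is expressive for all instances.

Regard $\Pol_A(\aest)$ as an algebra on which the polymorphisms act by composition, and let $r(g)=\bar g(\id_A)$. Identify $g$ with $g'$ if $r(p(g))=r(p(g'))$ for all unary polynomials $p$. This is a congruence. Let $E$ be the quotient, on which $r$ is still defined. It is generated by the classes $[a]$ of the projections, $a\in A$, and
\begin{equation}\label{eq:read}
\bar f(a_1,\dots,a_n)=r\bigl(f^E([a_1],\dots,[a_n])\bigr),
\end{equation}
where $f^E$ is the action of $f$ on $E$. In particular $r([a])=a$, so $E$ is non-trivial. By \eqref{eq:read}, both $f\mapsto f^E$ and $f^E\mapsto\bar f$ are well-defined minion homomorphisms. Bounded width implies that the variety of $E$ omits types 1 and 2~\cite{LZ}. Since $\aest$ is not Horn-equivalent, Lemma~\ref{lem:horn} yields a lattice pair $\alpha<\beta$ in $E$. By the definition of $E$, some unary polynomial $p$ has $r(p(\alpha))\neq r(p(\beta))$.

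By the \emph{value at $\kappa$} of a term in the variables $X$ we mean its value in $E$ under $x\mapsto[p_\kappa(x)]$. The variable $(S_0,a,a)$ always has value $[a]$, so all polynomials of $E$ can be used in building terms. Let $f_\alpha,f_\beta\in\Pol_A(\aest)$ represent $\alpha$ and $\beta$. For a basic set $S$, put
\[g_S=f_\alpha\Bigl(\bigl(f_\beta(((S,a,b))_{b\in A})\bigr)_{a\in A}\Bigr).\]
By idempotence, its value at $\kappa$ is $\beta$ if $\kappa\in S$ and $\alpha$ otherwise. With the lattice polynomials, and $\alpha$ as the empty join, form
\[g=p\Bigl(\bigvee_{\kappa\in P}\bigwedge_{S\ni\kappa}g_S\Bigr).\]
Its value is $p(\beta)$ at the cells in $P$ and $p(\alpha)$ at the others. By \eqref{eq:read}, $\bar g$ displays $P$.
\end{proof}

Finally, the promise cannot be removed from Theorem~\ref{thm:main}.2, nor from the \twonexp-hardness in Theorem~\ref{thm:class}, unless \twoexp and \twonexp coincide.

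\begin{proposition}
For every fixed finite structure $\aest$, one can decide in \twoexp whether a given $\CSP(\best)$ has a gadget reduction to $\CSP(\aest)$.
\end{proposition}

\begin{proof}
By the dichotomy theorem~\cite{Bulatov,Zhuk}, either the answer is always yes or $\CSP(\aest)$ is solvable in polynomial time. Assume the latter, and let $\fest=\fest(\best)$. Whether a structure $\gest$ maps to $\fest$ is an instance of $\CSP(\aest)$: it has a copy of $\aest^B$ for each element, and a copy of $\aest^R$ for each tuple in the relation corresponding to $R$, glued along the minors. Starting from $\gest=\fest$, keep identifying pairs of elements for as long as the result still maps to $\fest$. This takes doubly exponential time.

At the end, $\gest$ is homomorphically equivalent to $\fest$, and every homomorphism $\gest\to\fest$ is injective. The projections give $\best\to\fest$. Hence $\fest\to\best$ holds exactly when $|G|\leq|B|$ and $\gest\to\best$, and this can be tested by exhaustive search.
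\end{proof}

\end{document}
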